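\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{^{\intercal}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\ah}{\hat{\bm{a}}^{\beta}}
\newcommand{\at}{\tilde{\bm{a}}^{\beta}}
\newcommand{\inlaw}{\xrightarrow[N\to\infty]{\mathcal{L}}}

\begin{document}

\title{\textbf{A Short Proof of the Limit Law of the Restricted Minimum Density
Power Divergence Estimator for Exponential Step-Stress Models}}
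\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Step-stress accelerated life tests shorten a reliability experiment by raising
the stress while the test is running. For exponential lifetimes under Type-I
censoring, Jaenada, Mill\'an and Pardo recently built robust tests on the
asymptotic normality of the restricted minimum density power divergence
estimator. Their derivation inverts a system of Lagrange equations and takes
consistency for granted. We give an elementary, self-contained proof of their
theorem for every tuning parameter $\beta\ge0$. The restricted parameter space
is a line, so the limit law comes from one scalar equation. Consistency of the
global minimizer comes from writing the loss as an integral over the level sets
of the density, each of which consists of at most three intervals. The only
limit theorems used are the law of large numbers, the central limit theorem and
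the Glivenko--Cantelli theorem. The null distributions of the Z-type and
Rao-type statistics follow in a few lines each.
\end{abstract}

\section{Introduction}

A well-made component may work for years, so a life test run at ordinary
conditions often ends before enough failures have been seen. Accelerated life
tests obtain failures sooner by operating the units at a higher stress
\citep{Nelson1990}. In a simple step-stress accelerated life test (SSALT), the
stress is raised once, at a time $\tau_1$, and observation stops at a time
$\tau_2$. The two stages are usually linked by the cumulative exposure model
\citep{Nelson1980}.

A few anomalous failure times can seriously distort the maximum likelihood
estimator (MLE). The minimum density power divergence estimator (MDPDE) of
\citet{Basu1998} limits their effect by means of a tuning parameter
$\beta\ge0$, the value $\beta=0$ giving the MLE. Its restricted version (RMDPDE)
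was studied for general models by \citet{Basu2018} and for interval-monitored
SSALTs by \citet{Balakrishnan2022}. When exact failure times are recorded, the
observations have a continuous part and an atom at $\tau_2$.
\citet{Jaenada2025} developed the MDPDE for this mixed model.
\citet[Theorem~2]{Jaenada2026} then gave the asymptotic distribution of the
RMDPDE under a linear constraint, and used this estimator to construct Rao-type
tests.

Their proof follows \citet{Basu2018}, and is of the type introduced by
\citet{Aitchison1958}. It adjoins a Lagrange multiplier, expands the resulting
equations and inverts a bordered matrix by blocks. The expansion presupposes
that the estimator is close to the true value, and the usual general results do
not settle this point. \citet{Basu1998} provide some consistent sequence of roots
of the estimating equations, whereas the RMDPDE is defined as a global
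minimizer. \citet{Juarez2006} treat minimizers, but over a compact parameter
space. Existence and consistency of the MDPDE in the interval-monitored model,
where the data are multinomial, were recently established by
\citet{Martin2026}.

This paper proves the theorem directly. Moving along the constraint line
leaves one equation in one unknown, and this replaces the multiplier and the
block inversion. We also prove the consistency that was presupposed. After the
loss is decomposed according to the levels of the density, it is enough to
compare the empirical and true probabilities of intervals. The same argument
serves for the restricted and unrestricted estimators, and for all $\beta\ge0$.
No asymptotic result about divergence estimators or M-estimators is invoked.

The ingredients have precedents. Working in the null space of a constraint is
classical; see, for example, \citet{Stoica1998} and \citet{Moore2010}. The matrix
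identity \eqref{eq:rankone} is a rank-one case of a lemma of
\citet{Khatri1966}. The quantity attached to each level is a difference of
excess masses in the sense of \citet{Muller1991}, whose connection with
likelihood under order restrictions was developed by \citet{Polonik1998}.
Integrating over levels is the device behind the mixture representations of
scoring functions in \citet{Ehm2016}. Finally, \eqref{eq:daniels} is a crude
form of an inequality of \citet{Daniels1945}. Our contribution is to combine
these ideas into a complete short proof, and everything we need from them is
proved here.

Section~\ref{sec:mdpde} sets up the model and states two properties of the loss.
Section~\ref{sec:rmdpde} contains the main theorem. Sections~\ref{sec:z}
and~\ref{sec:rao} apply the same results to the Z-type and Rao-type statistics,
and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

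\section{The minimum density power divergence estimator}\label{sec:mdpde}

Fix times $0=\tau_0<\tau_1<\tau_2<\infty$ and stress levels $x_1\ne x_2$. We
call $I_1=(0,\tau_1]$ and $I_2=(\tau_1,\tau_2)$ the two \emph{stages}. The mean
lifetime under the constant stress $x_j$ is
\[
\lambda_j=\exp(a_0+a_1x_j),\qquad j=1,2,\qquad \ba=(a_0,a_1)\T\in\mathbb{R}^2 .
\]
A unit is recorded at its failure time, or at $\tau_2$ if it survives the test.
Let $\nu$ be the measure on $\Omega=(0,\tau_2]$ given by Lebesgue measure plus a
unit mass at $\tau_2$. Under the cumulative exposure model, the recorded time
has the $\nu$-density
\begin{equation}\label{eq:density}
f_{\ba}(t)=
\begin{cases}
\lambda_1^{-1}\exp(-t/\lambda_1), & t\in I_1,\\
\lambda_2^{-1}\exp\{-\tau_1/\lambda_1-(t-\tau_1)/\lambda_2\}, & t\in I_2,\\
\exp\{-\tau_1/\lambda_1-(\tau_2-\tau_1)/\lambda_2\}, & t=\tau_2 .
\end{cases}
\end{equation}
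We use two features of this formula.
\begin{itemize}
\item[(M1)] On $I_j$, the function $\log f_{\ba}(t)$ is affine in $t$, with
slope $-1/\lambda_j$.
\item[(M2)] The function $\log f_{\ba}(t)$ is smooth in $\ba$. It and each of
its derivatives in $\ba$ are bounded for $t\in\Omega$ and $\ba$ in a compact set.
\end{itemize}
By (M2), each $f_{\ba}$ is bounded away from $0$ and $\infty$, and all the
differentiations under the integral sign below are legitimate.

Let $T_1,\dots,T_N$ be independent with density $f_*=f_{\ba^*}$. Write $F_*$ for
their common law and $G_N$ for their empirical measure. For fixed $\beta\ge0$,
the density power divergence loss is
\begin{equation}\label{eq:loss}
H_N(\ba)=\int\frac{f_{\ba}^{1+\beta}}{1+\beta}\,\dd\nu
-\int\frac{f_{\ba}^{\beta}-1}{\beta}\,\dd G_N ,
\end{equation}
where the second integrand is read as $\log f_{\ba}$ when $\beta=0$. Up to an
additive constant, this is the loss of \citet{Jaenada2026} divided by $1+\beta$.
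The MDPDE $\ah$ is a minimizer of $H_N$ over $\mathbb{R}^2$.

With $\bm{u}_{\ba}=\nabla_{\ba}\log f_{\ba}$, define
\[
\bJ_\beta(\ba)=\int \bm{u}_{\ba}\bm{u}_{\ba}\T f_{\ba}^{1+\beta}\,\dd\nu,\qquad
\bm{\zeta}_\beta(\ba)=\int \bm{u}_{\ba}f_{\ba}^{1+\beta}\,\dd\nu,\qquad
\bK_\beta(\ba)=\bJ_{2\beta}(\ba)-\bm{\zeta}_\beta(\ba)\bm{\zeta}_\beta(\ba)\T .
\]
Splitting each integral over $I_1$, $I_2$ and $\{\tau_2\}$ gives the three-term
expressions of \citet{Jaenada2026}. Note that $\bK_\beta(\ba)$ is the covariance
matrix of $\bm{\psi}_{\ba}=f_{\ba}^{\beta}\bm{u}_{\ba}$ under $f_{\ba}$.

Both matrices are continuous in $\ba$, by (M2), and positive definite. Indeed,
let $\bm{w}=(w_0,w_1)\T\ne\bm{0}$. By (M1), $\bm{w}\T\bm{u}_{\ba}$ is affine on
$I_j$ with slope $(w_0+w_1x_j)/\lambda_j$, and one of these two slopes is
nonzero. On that stage $\bm{w}\T\bm{u}_{\ba}$ is not identically zero, and its
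product with the exponential function $f_{\ba}^\beta$ is not constant. We
abbreviate $\bJ=\bJ_\beta(\ba^*)$ and $\bK=\bK_\beta(\ba^*)$.

The first proposition says that distant parameter values cannot compete with the
true one.

\begin{proposition}\label{prop:global}
For every $\beta\ge0$ and $r>0$,
\[
\Pr\bigl\{H_N(\ba)>H_N(\ba^*)\ \text{for all $\ba$ with }\|\ba-\ba^*\|\ge r\bigr\}
\longrightarrow1 .
\]
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

On this event the continuous function $H_N$ attains its minimum over any closed
set containing $\ba^*$, and all the minimizers lie within distance $r$ of
$\ba^*$. Our estimators therefore exist with probability tending to one, and are
consistent. They may be any measurable choice of minimizer, with a fixed point of
the set used when there is none.

The second proposition describes the score $\bU_N=\nabla H_N$ near $\ba^*$.

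\begin{proposition}\label{prop:local}
For every $\beta\ge0$, $\sqrt N\,\bU_N(\ba^*)\inlaw\mathcal{N}(\bm{0},\bK)$.
Moreover, if $\ba_N\to\ba^*$ in probability, then
\begin{equation}\label{eq:expansion}
\bU_N(\ba_N)=\bU_N(\ba^*)+\bigl(\bJ+o_P(1)\bigr)(\ba_N-\ba^*).
\end{equation}
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{The Restricted MDPDE}\label{sec:rmdpde}

Let $\bmm=(m_0,m_1)\T\ne\bm{0}$ and $d\in\mathbb{R}$. The RMDPDE $\at$ is a
minimizer of $H_N$ over the line
\[
A_0=\{\ba\in\mathbb{R}^2:\bmm\T\ba=d\},
\]
whose direction is $\bv=(m_1,-m_0)\T$. Put
\[
\bQ_\beta(\ba)=\frac{\bJ_\beta(\ba)^{-1}\bmm}{\bmm\T\bJ_\beta(\ba)^{-1}\bmm},\qquad
\bQ=\bQ_\beta(\ba^*),\qquad
\bP=\bJ^{-1}-\bQ\,\bmm\T\bJ^{-1}.
\]
The following is Theorem~2 of \citet{Jaenada2026}, with the existence of the
estimator included in the conclusion.

\begin{theorem}\label{th:main}
Let $\beta\ge0$ and suppose that $\bmm\T\ba^*=d$. The RMDPDE exists with
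probability tending to one, and
\[
\sqrt N\,(\at-\ba^*)\inlaw\mathcal{N}\bigl(\bm{0},\bm{\Sigma}_\beta(\ba^*)\bigr),
\qquad
\bm{\Sigma}_\beta(\ba^*)=\bP\bK\bP
=\frac{\bv\T\bK\bv}{(\bv\T\bJ\bv)^2}\,\bv\bv\T .
\]
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
Proposition~\ref{prop:global} is needed only because the RMDPDE is a global
minimizer. For the weaker statement about a consistent root of the estimating
equation, Proposition~\ref{prop:local} and its proof suffice. They give an
$r_0>0$ such that, with probability tending to one, the function
$s\mapsto\bv\T\bU_N(\ba^*+s\bv)$ has derivative at least $\bv\T\bJ\bv/2$ on
$[-r_0,r_0]$. Its value at $0$ is $o_P(1)$. With probability tending to one it
therefore has exactly one zero in that interval, and this zero is $o_P(1)$.
\end{remark}

\section{Z-type statistics}\label{sec:z}

We now test $H_0:\bmm\T\ba=d$, using first the unrestricted estimator.

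\begin{definition}
The Z-type statistic is
\[
Z_N=\frac{\sqrt N\,(\bmm\T\ah-d)}
{\bigl\{\bmm\T\bJ_\beta(\ah)^{-1}\bK_\beta(\ah)\bJ_\beta(\ah)^{-1}\bmm\bigr\}^{1/2}} .
\]
\end{definition}

\begin{theorem}[{\citealp[Theorem~4]{Jaenada2026}}]\label{th:z}
Under $H_0$, for every $\beta\ge0$, $Z_N\inlaw\mathcal{N}(0,1)$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Rao-type statistics}\label{sec:rao}

The second test of $H_0$ uses only the restricted estimator.

\begin{definition}
The Rao-type statistic is
\[
R_{\beta,N}=\frac{N\bigl\{\bQ_\beta(\at)\T\bU_N(\at)\bigr\}^2}
{\bQ_\beta(\at)\T\bK_\beta(\at)\bQ_\beta(\at)} .
\]
\end{definition}

\begin{theorem}[{\citealp[Theorem~10]{Jaenada2026}}]\label{th:rao}
Under $H_0$, for every $\beta\ge0$, $R_{\beta,N}\inlaw\chi^2_1$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
The score displayed in equation~(18) of \citet{Jaenada2026} is $(1+\beta)\bU_N$,
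while their proofs work with $\bU_N$. The latter normalization is the one that
gives the $\chi^2_1$ limit. Also, the limit $\mathcal{N}(\bm{0},\bK)$ in their
Theorem~9 holds for the score at $\ba^*$, which is where they use it. It cannot
hold at $\at$, since $\bv\T\bU_N(\at)=0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The limit law of the RMDPDE in the exponential SSALT model follows from one
global inequality for the loss and one scalar estimating equation. The
inequality gives existence and consistency over the whole parameter space, with
no separate treatment of the MLE. The same two propositions give the null
distributions of both test statistics. The global argument relies on the true
density being bounded and on the model densities decreasing within each stage.
Lifetime families without these properties would need a further argument.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
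For $y>0$ let $\chi_y=\mathbf{1}\{f_{\ba}>y\}-\mathbf{1}\{f_*>y\}$, a function on
$\Omega$. For every real $p$ we have
$\int_0^\infty y^p\chi_y(t)\,\dd y=\int_{f_*(t)}^{f_{\ba}(t)}y^p\,\dd y$. Taking
$p=\beta$ and $p=\beta-1$, Fubini's theorem turns \eqref{eq:loss} into
\begin{equation}\label{eq:levels}
H_N(\ba)-H_N(\ba^*)=\int_0^\infty y^{\beta-1}\Delta(y)\,\dd y,\qquad
\Delta(y)=\int\chi_y\,(y\,\dd\nu-\dd G_N).
\end{equation}
An \emph{initial segment} of a stage is a possibly empty subinterval with the
same left endpoint. By (M1), every set $\{f_{\ba}>y\}$ consists of one initial
segment of each stage and possibly the point $\tau_2$.

Put $M=\sup f_*$ and $\eta=\frac12\inf f_*$, and take $L>\max(1,M+\eta,1/\eta)$.
Let $E$ be the event that $G_N(B)\le L\nu(B)$ for all initial segments $B$. This
inequality is automatic for $B=\{\tau_2\}$. Let $\varepsilon_N$ be the supremum
of $|G_N(B)-F_*(B)|$ over all intervals $B$, including single points. On $E$, for
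every $\ba$,
\[
\Delta(y)\ \ge\
\begin{cases}
0, & y>L,\\[2pt]
\int\chi_y\,(y-f_*)\,\dd\nu-6\varepsilon_N, & 1/L\le y\le L,\\[2pt]
-y\,\nu(\Omega), & y<1/L .
\end{cases}
\]
In the first case $\chi_y$ is the indicator of $\{f_{\ba}>y\}$, and the
definition of $E$ applies. In the second we have replaced $G_N$ by $F_*$ on at
most six intervals. In the third, $-1\le\chi_y\le0$.

The integrand $\chi_y(t)(y-f_*(t))$ is nonnegative, and it equals $|y-f_*(t)|$
when $y$ is strictly between $f_*(t)$ and $f_{\ba}(t)$. Among these levels $y$,
keep only those within $\eta$ of $f_*(t)$. They lie in
$[\eta,M+\eta]\subset[1/L,L]$. Let $2c>0$ be the minimum of $y^{\beta-1}$ on
$[\eta,M+\eta]$. Integrating over $y$ in \eqref{eq:levels} gives, on $E$ and for
every $\ba$,
\begin{equation}\label{eq:key}
H_N(\ba)-H_N(\ba^*)\ \ge\
c\int\min(|f_{\ba}-f_*|,\eta)^2\,\dd\nu
-\frac{\nu(\Omega)}{L}-6\varepsilon_N\int_{1/L}^{L}y^{\beta-1}\,\dd y .
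\end{equation}

The first term on the right does not depend on $L$ or $N$, and has a lower bound
$\delta>0$ on $\{\|\ba-\ba^*\|\ge r\}$. Otherwise, some sequence in that set would
satisfy $f_{\ba}\to f_*$ in measure, and a subsequence almost everywhere. By
(M1), convergence at two points of $I_j$ forces $\lambda_j$ to converge to its
true value. Since $x_1\ne x_2$, this gives $\ba\to\ba^*$, a contradiction.

If $E$ fails, some initial segment of a stage $I_j$ contains $k\ge1$ observations
and has length less than $k/(NL)$. Then at least $k$ observations fall in the
fixed set $I_j\cap(\tau_{j-1},\tau_{j-1}+k/(NL)]$, which has $F_*$-measure at most
$Mk/(NL)$. A union bound and the inequality $\binom Nk\le(eN/k)^k$ yield
\begin{equation}\label{eq:daniels}
\Pr(E^c)\le2\sum_{k=1}^N\binom Nk\Bigl(\frac{Mk}{NL}\Bigr)^k
\le2\sum_{k\ge1}\Bigl(\frac{eM}{L}\Bigr)^k .
\end{equation}
Fix $L$ large enough that also $\nu(\Omega)/L<\delta/2$. By the
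Glivenko--Cantelli theorem $\varepsilon_N\to0$ almost surely, so the last term of
\eqref{eq:key} tends to zero. The probability that the event in the proposition
fails therefore has upper limit at most the right side of \eqref{eq:daniels}.
Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Differentiating \eqref{eq:loss} twice gives
\[
\bU_N(\ba)=\int\bm{\psi}_{\ba}\,(f_{\ba}\,\dd\nu-\dd G_N),\qquad
\nabla\bU_N(\ba)=\bJ_\beta(\ba)+\int\nabla\bm{\psi}_{\ba}\,(f_{\ba}\,\dd\nu-\dd G_N).
\]
At $\ba=\ba^*$, each integral is a centered average of bounded, independent and
identically distributed terms. The central limit theorem gives the first
assertion, and the law of large numbers gives $\nabla\bU_N(\ba^*)=\bJ+o_P(1)$. By
(M2), $\nabla\bU_N$ is Lipschitz on the unit ball about $\ba^*$, with a constant
depending neither on $N$ nor on the sample. Integrating $\nabla\bU_N$ along the
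segment from $\ba^*$ to $\ba_N$ proves \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:global}, the RMDPDE exists with probability tending to
one, and $\at=\ba^*+s_N\bv$ with $s_N=o_P(1)$. At a minimizer the derivative of
$H_N$ along $A_0$ vanishes, so \eqref{eq:expansion} gives
\[
0=\bv\T\bU_N(\at)=\bv\T\bU_N(\ba^*)+\bigl(\bv\T\bJ\bv+o_P(1)\bigr)s_N .
\]
Solving for $s_N$, and using $\sqrt N\,\bU_N(\ba^*)=O_P(1)$, we get
\[
\sqrt N\,(\at-\ba^*)=-\frac{\bv\bv\T}{\bv\T\bJ\bv}\,\sqrt N\,\bU_N(\ba^*)+o_P(1).
\]
By Proposition~\ref{prop:local}, it remains only to check that
\begin{equation}\label{eq:rankone}
\frac{\bv\bv\T}{\bv\T\bJ\bv}=\bP .
\end{equation}
Both matrices send $\bmm$ to $\bm{0}$ and $\bJ\bv$ to $\bv$. The vectors $\bmm$
and $\bJ\bv$ form a basis of $\mathbb{R}^2$, because $\bv\T\bmm=0<\bv\T\bJ\bv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:z}]
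By Proposition~\ref{prop:global}, $\ah$ is consistent and $\bU_N(\ah)=\bm{0}$ with
probability tending to one. Then \eqref{eq:expansion} gives
$\sqrt N\,(\ah-\ba^*)=-\bJ^{-1}\sqrt N\,\bU_N(\ba^*)+o_P(1)$. Under $H_0$, the
numerator of $Z_N$ thus converges in law to
$\mathcal{N}(0,\bmm\T\bJ^{-1}\bK\bJ^{-1}\bmm)$. By continuity, the denominator
converges in probability to the corresponding positive standard deviation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rao}]
By \eqref{eq:expansion} and Theorem~\ref{th:main},
\[
\sqrt N\,\bU_N(\at)=\sqrt N\,\bU_N(\ba^*)+\bJ\sqrt N\,(\at-\ba^*)+o_P(1)=O_P(1).
\]
The row vector $\bQ\T\bJ$ is a multiple of $\bmm\T$, so it annihilates
$\at-\ba^*$. Since $\bQ_\beta(\at)\to\bQ$ in probability,
\[
\sqrt N\,\bQ_\beta(\at)\T\bU_N(\at)=\bQ\T\sqrt N\,\bU_N(\ba^*)+o_P(1)
\inlaw\mathcal{N}(0,\bQ\T\bK\bQ).
\]
The denominator of $R_{\beta,N}$ converges in probability to $\bQ\T\bK\bQ>0$, and
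the result follows.
\end{proof}

\end{document}
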